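# Optimal Complexity of Distributed Model-Agnostic Meta-Learning with Nonsmooth Sample Losses over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider model-agnostic meta-learning, a standard application of distributed stochastic compositional optimization, when the expected losses are smooth but the sample losses need not be. We assume that the expected losses have bounded Lipschitz Hessians and that the sample gradients are unbiased and bounded, with mean square increments $\mathcal O(\|x-x'\|^\nu)$ for some $\nu\in[0,2]$. Under a margin condition, ReLU networks give $\nu=1$. For any fixed number $n\ge2$ of agents, we prove that the dimension-free oracle complexity of finding an $\epsilon$-stationary point is $\Theta(\epsilon^{-(6-\nu)})$. A push-pull finite difference method attains it over directed networks. The lower bound covers all randomized algorithms with local access to the sample losses, even with sample reuse and derivatives of every order. Its instance satisfies the assumptions but is not a ReLU network. For $\nu=1$ and $K$ calls per agent, the optimal rate for the squared gradient norm is therefore $K^{-2/5}$ instead of $K^{-1/2}$. If the objective is also strongly convex, the optimal mean square error is of order $K^{-2/3}$ instead of $K^{-1}$. This second lower bound holds for a single ReLU unit with unrestricted access to the data.

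## 1 Introduction

Model-agnostic meta-learning (MAML) [5] seeks a parameter from which one gradient step performs well on each of several tasks. With one task per agent, it reads

$$\min_{x\in X}\ h(x):=\frac1n\sum_{i=1}^n h_i(x),\qquad h_i(x):=f_i(g_i(x)),\qquad g_i(x):=x-\lambda\nabla f_i(x),\tag{1}$$

where $f_i(x):=\mathbb E[F_i(x;\zeta_i)]$ is the expected loss of agent $i$, $\lambda>0$ is the adaptation stepsize, and $X\subseteq\mathbb R^d$ is closed and convex. This is a stochastic compositional problem with inner samples $G_i(x;\phi_i)=x-\lambda\nabla F_i(x;\phi_i)$, where $\phi_i$ is a copy of $\zeta_i$.

Wang et al. [18] introduce stochastic compositional gradient descent. Ghadimi et al. [7] and Chen et al. [3] obtain the rate $\mathcal O(K^{-1/2})$ for the squared gradient norm, as in one-level optimization. Gao and Huang [6] treat undirected networks. Zhao and Liu [21] treat directed networks through the AB/push-pull scheme [16, 20]. They give the rate $\mathcal O(K^{-1/2})$ and, under strong convexity, the rate $\mathcal O(K^{-1})$ and asymptotic normality. These methods are built on directions of the form

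$$\nabla G_i(x;\phi_i)\nabla F_i(z_i;\zeta_i),\qquad z_i\approx g_i(x),\tag{2}$$

and require an unbiased Jacobian $\nabla G_i$ with bounded second moment. The analyses of MAML by Fallah et al. [4] and Ji et al. [9] likewise assume unbiased sample Hessians of bounded variance.

The MAML experiment of [21], however, uses a ReLU network, as does the original one in [5]. Then $G_i(\cdot;\phi_i)$ jumps whenever a unit switches. Averaging over the data can make $g_i$ smooth, but the jumps contribute to $\nabla g_i$ and are invisible to the pointwise Jacobian. This failure of pathwise differentiation is classical in simulation, where finite differences with common random numbers are a standard remedy [8, 13]. See also [14] on the sensitivity of ReLU training. The theory above thus leaves open whether its rates can be attained, by any method, when only the expected losses are smooth.

In this paper, we show that they cannot, and we determine the rates that replace them. All results are under Assumption 1 below, whose parameter $\nu\in[0,2]$ measures the mean square continuity of the sample gradients. For $X=\mathbb R^d$, a random point $x$ is called $\epsilon$-stationary if $\mathbb E\|\nabla h(x)\|^2\le\epsilon^2$.

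- A finite difference method over directed networks finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{\nu-6}/n+\epsilon^{-4})$ gradient calls per agent, in any dimension. For strongly convex $h$, its mean square error after $K$ calls per agent is $\mathcal O((nK)^{-2/(4-\nu)}+K^{-1})$ (Theorem 1).

- Our main result is that, for $n\ge2$ and in dimension $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$, every randomized algorithm with a local oracle needs $\Omega(\epsilon^{\nu-6})$ calls in total (Theorem 2). The two bounds match without logarithmic factors when $n=\mathcal O(\epsilon^{\nu-2})$. Hence, for every $\nu<2$, MAML is strictly harder than minimizing the average of the same losses, which takes $\mathcal O(\epsilon^{-4})$ calls.

- For regression with one ReLU unit, $n\ge2$, small $\lambda$ and strongly convex $h$, no estimator has worst-case mean square error of smaller order than $(nK)^{-2/3}$. In the same model, the average of the directions (2) can have nonzero mean at the minimizer, even with exact inner values (Theorem 3).

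Theorem 2 follows the zero-chain strategy of Carmon et al. [2] and Arjevani et al. [1]. The closest results concern first-order bilevel optimization. Kwon et al. [12] prove an $\Omega(\epsilon^{-6})$ bound for a restricted oracle, and Wu et al. [19] hide a weak signal in a rapid oscillation along an auxiliary variable. We use an auxiliary variable in a similar way.

The additional difficulty in (1) is that the same function $f_i$ appears at both levels and has a Lipschitz Hessian. Such a function cannot itself carry the usual chain of length $\epsilon^{-2}$, since its stationary points can be found in $\mathcal O(\epsilon^{-3/2})$ second-order steps [15]. We replace the chain by a random walk on a binary tree. Its expected payoff splits into one smooth piece per scale, and can therefore be realized as a derivative of a function with Lipschitz Hessian.

Section 2 states the method and the assumptions, and Section 3 proves the upper bounds. Section 4 proves the main lower bound. Section 5 treats ReLU regression.

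We write $\|\cdot\|$ for Euclidean and induced norms, $\|\cdot\|_\infty$ for the maximum absolute row sum, $\Pi_X$ for the projection onto $X$, and $\mathbf 1$ for the vector of ones. The positive constants $c,C$ may change from line to line. We do not optimize the dependence on $\lambda$ or on the constants of Assumption 1.

## 2 AB-DFD Method

The gradient of the $i$-th term of (1) is

$$\nabla h_i(x)=\big(\mathbf I-\lambda\nabla^2f_i(x)\big)\nabla f_i(g_i(x)).\tag{3}$$

Following Hessian-free MAML [4], we estimate the Hessian-vector product by a difference of gradients. For communication we use weight matrices $\mathbf A,\mathbf B$ and set

$$\mathbf W_R:=\operatorname{diag}(\mathbf A^R\mathbf B^R\mathbf 1)^{-1}\mathbf A^R\mathbf B^R .$$

Applying $\mathbf W_R$ takes $R$ push rounds and $R$ pull rounds. One extra scalar per agent provides the normalization, as in push-sum [10].

**Algorithm 1** (AB/push-pull based Distributed Finite Difference method, AB-DFD).

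**Require:** a common initial point $x_{i,1}=x^{\rm in}\in X$, stepsize $\alpha$, batch sizes $b_k$, radii $\delta_k\in(0,\lambda]$ and round numbers $R_k$.

For $k=1,2,\dots$, each agent $i$ draws $3b_k$ fresh independent samples $\zeta_j,\zeta_j',\zeta_j''$ and performs three steps.

1. **Adaptation:**
$$z_{i,k}=x_{i,k}-\frac{\lambda}{b_k}\sum_{j=1}^{b_k}\nabla F_i(x_{i,k};\zeta_j),\qquad w_{i,k}=\frac1{b_k}\sum_{j=1}^{b_k}\nabla F_i(z_{i,k};\zeta'_j).$$
2. **Finite difference:**
$$y_{i,k}=w_{i,k}-\frac{\lambda}{\delta_kb_k}\sum_{j=1}^{b_k}\big[\nabla F_i(x_{i,k}+\delta_kw_{i,k};\zeta''_j)-\nabla F_i(x_{i,k};\zeta''_j)\big].$$
3. **Mixing:**
$$x_{i,k+1}=\Pi_X\Big(\sum_{j=1}^n[\mathbf W_{R_k}]_{ij}(x_{j,k}-\alpha y_{j,k})\Big).$$

**Assumption 1 [Losses].** There are positive constants $C_f,L_f,\rho,V,\Delta$, an exponent $\nu\in[0,2]$, and a convex set $\mathcal U$ containing all points within distance $\lambda C_f$ of $X$, such that for all $i$ and $x,x'\in\mathcal U$:

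(a) $f_i$ is twice differentiable, $\|\nabla^2f_i(x)\|\le L_f$ and $\|\nabla^2f_i(x)-\nabla^2f_i(x')\|\le\rho\|x-x'\|$;

(b) almost surely $F_i(\cdot;\zeta_i)$ is differentiable at $x$ with $\|\nabla F_i(x;\zeta_i)\|\le C_f$, and $\mathbb E[\nabla F_i(x;\zeta_i)]=\nabla f_i(x)$;

(c) $\mathbb E\|\nabla F_i(x;\zeta_i)-\nabla F_i(x';\zeta_i)\|^2\le V\|x-x'\|^\nu$;

(d) $h(x^{\rm in})-\inf_Xh\le\Delta$.

The case $\nu=2$ is mean square smoothness, while $\nu=0$ requires no continuity. By (3), each $\nabla h_i$ is Lipschitz on $X$ with constant $L_h:=(1+\lambda L_f)^2L_f+\lambda\rho C_f$.

**Assumption 2 [Networks].** The matrices $\mathbf A$ and $\mathbf B^\intercal$ are row stochastic with positive diagonals, and the graphs they induce have spanning trees with a common root.

This is the network assumption of [21]. By [16], it implies that $\mathbf A^R\to\mathbf 1\mathbf u^\intercal/n$ and $\mathbf B^R\to\mathbf v\mathbf 1^\intercal/n$ geometrically, for nonnegative vectors with $\mathbf u^\intercal\mathbf v>0$. Thus the row stochastic matrices $\mathbf W_R$ converge geometrically to $\mathbf 1\mathbf 1^\intercal/n$.

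The first lemma explains the role of $\nu=1$.

**Lemma 1.** *Let $F(x;\zeta)$ be the squared loss of a finite feedforward ReLU network with parameter $x$ and bounded data $\zeta$, and let $\mathcal U$ be compact and convex. Suppose every preactivation $a(x;\zeta)$ satisfies the margin condition $\mathbb P(|a(x;\zeta)|\le t)\le Ct$ for all $t>0$ and $x\in\mathcal U$. Then (b) holds on $\mathcal U$ for some $C_f$, and*

$$\mathbb E\|\nabla F(x;\zeta)-\nabla F(x';\zeta)\|^j\le C\|x-x'\|,\qquad j=1,2.\tag{4}$$

*Proof.* For each of the finitely many activation patterns, the loss is a polynomial, so its gradient is bounded and Lipschitz on $\mathcal U$. At a fixed $x$, almost surely no preactivation vanishes. Since the loss is locally Lipschitz uniformly in $\zeta$, dominated convergence gives (b).

Preactivations are also uniformly Lipschitz. If the patterns at $x$ and $x'$ differ, some preactivation at $x$ therefore has modulus at most $C\|x-x'\|$. This event has probability $\mathcal O(\|x-x'\|)$. The gradient increment is bounded on it and is $\mathcal O(\|x-x'\|)$ off it. ∎

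Condition (a) is a separate requirement on the data distribution. We verify it for one unit in Section 5.

## 3 Convergence analysis

In this section, $C$ depends only on $\lambda$, $\alpha$, the constants of Assumption 1, and the strong convexity modulus when there is one. We take $b_{k+1}\le2b_k$ and choose $\delta_k,R_k$ so that

$$\delta_k=\lambda(nb_k)^{-1/(4-\nu)},\qquad\|\mathbf W_{R_k}-\mathbf 1\mathbf 1^\intercal/n\|_\infty\le\frac1{2nb_k}.\tag{5}$$

It suffices to take $R_k=\mathcal O(\log(2nb_k))$, with a constant depending on the network. Define

$$\mathcal E(b):=(nb)^{-2/(4-\nu)}+b^{-1},\qquad\bar x_1:=x^{\rm in},\qquad\bar x_{k+1}:=\Pi_X\Big(\frac1n\sum_j(x_{j,k}-\alpha y_{j,k})\Big).$$

**Lemma 2.** *Under Assumptions 1–2 and (5), almost surely $\|x_{i,k}-\bar x_k\|^2\le C/b_k$, and*

$$\bar x_{k+1}=\Pi_X\big(\bar x_k-\alpha(\nabla h(\bar x_k)+e_k)\big),\qquad\mathbb E\|e_k\|^2\le C\mathcal E(b_k).\tag{6}$$

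*Proof.* All query points lie in $\mathcal U$, and $\|y_{j,k}\|\le C_f(1+2\lambda/\delta_k)\le3C_f\sqrt{nb_k}$. Let $d_k=\max_i\|x_{i,k}-\bar x_k\|$. The rows of $\mathbf W_{R_k}-\mathbf 1\mathbf 1^\intercal/n$ sum to zero, so

$$d_{k+1}\le\frac{d_k+3\alpha C_f\sqrt{nb_k}}{2nb_k}.$$

Since $d_1=0$, induction gives $d_{k+1}\le3\alpha C_f/\sqrt{nb_k}$. This proves the first claim.

We now drop the index $k$. By (a) and (b),

$$\mathbb E\|w_i-\nabla f_i(g_i(x_i))\|^2\le(1+\lambda^2L_f^2)C_f^2/b.$$

Let $\tilde y_i=w_i-\frac\lambda\delta[\nabla f_i(x_i+\delta w_i)-\nabla f_i(x_i)]$. It differs from $(\mathbf I-\lambda\nabla^2f_i(x_i))w_i$ by at most $\lambda\rho C_f^2\delta/2$. Hence

$$\mathbb E\|\tilde y_i-\nabla h_i(x_i)\|^2\le C(\delta^2+b^{-1}).$$

Given all $x_i$ and $w_i$, the vectors $y_i-\tilde y_i$ are independent and centered. By (c),

$$\mathbb E\Big\|\frac1n\sum_i(y_i-\tilde y_i)\Big\|^2\le\frac{\lambda^2VC_f^\nu\delta^{\nu-2}}{nb}.$$

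By (5), both bounds are at most $C\mathcal E(b)$. Replacing each $x_i$ by $\bar x$ adds an error of norm at most $(L_h+1/\alpha)d_k$, which gives (6). ∎

Let $\mathcal R(x):=\alpha^{-1}[x-\Pi_X(x-\alpha\nabla h(x))]$. For $X=\mathbb R^d$, this is $\nabla h(x)$.

**Theorem 1.** *Suppose Assumptions 1–2 and (5) hold, and let $i$ be any agent.*

*(i) Let $\epsilon\in(0,1]$, $\alpha=1/(2L_h)$, $T=\lceil\epsilon^{-2}\rceil$ and $b_k=\lceil\epsilon^{-2}+\epsilon^{\nu-4}/n\rceil$. Then*

$$\frac1T\sum_{k=1}^T\mathbb E\|\mathcal R(x_{i,k})\|^2\le C\epsilon^2,$$

*and each agent makes $\mathcal O(\epsilon^{\nu-6}/n+\epsilon^{-4})$ gradient calls.*

*(ii) Let $h$ be $\mu$-strongly convex on $X$ with minimizer $x^*$. Take $\alpha=\mu/L_h^2$ and $b_k=\lceil(1+\alpha\mu)^k\rceil$. After $K=4\sum_{k\le T}b_k$ calls per agent,*

$$\mathbb E\|x_{i,T+1}-x^*\|^2\le C\big((nK)^{-2/(4-\nu)}+K^{-1}\big).$$

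*Proof.* (i) Put $D_k=\bar x_{k+1}-\bar x_k$. The projection in (6) gives $\langle\nabla h(\bar x_k)+e_k,D_k\rangle\le-\|D_k\|^2/\alpha$. By smoothness and Young's inequality,

$$h(\bar x_{k+1})\le h(\bar x_k)-\frac1{4\alpha}\|D_k\|^2+\frac\alpha2\|e_k\|^2 .$$

Also $\|\mathcal R(\bar x_k)\|\le\|D_k\|/\alpha+\|e_k\|$. Summing over $k$ and using $\mathcal E(b_k)\le2\epsilon^2$ proves the bound at the points $\bar x_k$. Since $\mathcal R$ is Lipschitz, Lemma 2 transfers it to $x_{i,k}$.

(ii) The map $x\mapsto\Pi_X(x-\alpha\nabla h(x))$ fixes $x^*$ and has Lipschitz constant at most $\sqrt{1-\alpha\mu}$. Put $\gamma=1+\alpha\mu\le2$. For $k\le T$ we have $\mathcal E(b_k)\le\gamma^{T-k}\mathcal E(\gamma^T)$. Thus (6) and Minkowski's inequality give

$$\big(\mathbb E\|\bar x_{T+1}-x^*\|^2\big)^{1/2}\le\gamma^{-T/2}\|x^{\rm in}-x^*\|+C\mathcal E(\gamma^T)^{1/2}\sum_{k=1}^T(1-\alpha^2\mu^2)^{(T-k)/2}.$$

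Strong convexity gives $\|x^{\rm in}-x^*\|\le2(1+\lambda L_f)C_f/\mu$. Since $K\le C\gamma^T$, the claim follows from Lemma 2. ∎

The network affects only the number of communication rounds. In both parts, the first term improves with the total number of calls made by all agents.

## 4 Lower bound analysis

A call to the *local oracle* specifies an agent $i$, a point $x$, and one of that agent's samples, either new or previously used. It returns the value and all existing derivatives of $F_i(\cdot;\zeta)$ at $x$, but not $\zeta$ itself. Algorithms may be randomized and fully adaptive, and communication is free.

The exponent has a simple origin. A feature of width $\delta$ and height $\delta^3$ in $f_i$ can change $\nabla h$ by $\delta$, while it changes $\nabla f_i$ only by $\delta^2$. Assumption 1(c) allows noise of variance $\delta^\nu$ at that scale, so reading the feature takes about $\delta^{\nu-4}$ calls. We will force the algorithm to read about $\delta^{-2}$ such features in succession.

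Until Theorem 2, we take $\lambda\le1$, $n\ge2$, $X=\mathbb R^d$ and $x^{\rm in}=0$. The constants $c,C$ are absolute.

### 4.1 A random walk on a tree

Consider the complete binary tree of height $D$. Number its vertices $1,\dots,M$ in post-order: left subtree, right subtree, root. The root is then $M=2^{D+1}-1$. Let $l(v)$ be the height of $v$, with leaves at height $0$, and let $v^0,v^1$ be its left and right children. For a height $l$, put $r_l=2^{l/2}$, and abbreviate $r_{l(v)}$ to $r_v$.

Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Choose it convex to the left of $3/8$ and concave to the right, with $\chi(3/8)=1/2$. Then

$$\min\{\chi,1-\chi\}\le\chi'.\tag{7}$$

Given $t\in[-1,1]^M$, let $B_v$ be independent bits with means $\chi_v:=\chi(t_v)$. A walk starts at the root and stops if it reaches a leaf. At an internal vertex $v$, it proceeds as follows.

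- It reads $B_{v^1}$, and stops at $v$ if this bit is $1$.
- Otherwise it reads $B_{v^0}$. It moves to $v^1$ if this bit is $1$, and to $v^0$ if it is $0$.

One may think of $B_v=1$ as saying that the subtree of $v$ is finished. Let $\tau$ be the vertex where the walk stops, and define

$$c_v:=3\sum_{w<v}r_w^{3/2},\qquad P(t):=\mathbb E\big[c_\tau+r_\tau(1+t_\tau)\big],\qquad p_v:=\frac{\partial P}{\partial t_v}.$$

**Lemma 3.** *(i) For any values of the bits, $\tau\ne M$ implies $B_\tau=0$, and $\tau>1$ implies $B_{\tau-1}=1$.*

*(ii) All $p_v$ are nonnegative. If $t_M\le1/2$, some vertex $v$ satisfies $t_v\le1/2$ and $p_v\ge r_v/14$.*

*Proof.* (i) The walk moves to a child only after reading a zero at that child. This proves the first claim. If $\tau$ is internal, then $\tau-1=\tau^1$, whose bit is $1$. If $\tau>1$ is a leaf, let $w$ be the last vertex from which the walk moved right. Then $\tau$ is the first vertex of the subtree of $w^1$. So $\tau-1=w^0$, whose bit is $1$.

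(ii) Let $E_v$ be the event that $B_v$ is read. It does not depend on $B_v$, and outside $E_v$ this bit does not affect $\tau$.

On $E_v$, setting $B_v=0$ gives $\tau\le v$, and the payoff is at most $c_v+2r_v$. Setting $B_v=1$ gives $\tau>v$, and the payoff is at least $c_v+3r_v^{3/2}$. Therefore

$$p_v\ge r_v\,\mathbb P(\tau=v)+\chi'(t_v)\,r_v^{3/2}\,\mathbb P(E_v)\ge0.\tag{8}$$

Suppose that $t_M\le1/2$, and that $p_v<r_v/14$ whenever $t_v\le1/2$. Run the walk with the rounded bits $\bar B_v=1_{\{\chi_v>1/2\}}$. Let $\bar\tau$ be its endpoint and $I$ the set of vertices it reads. The set $I$ has at most two vertices of each height, and $t_{\bar\tau}\le1/2$ by (i).

If $\tau\ne\bar\tau$, the random walk reads some $v\in I$ with $B_v\ne\bar B_v$. Vertices with $t_v>1/2$ have $B_v=\bar B_v$ almost surely. By (7) and (8),

$$\mathbb P(\tau\ne\bar\tau)\le\sum_{v\in I,\ t_v\le1/2}\mathbb P(E_v)\chi'(t_v)\le\frac1{14}\sum_{v\in I}r_v^{-1/2}\le\frac2{14(1-2^{-1/4})}<\frac{13}{14}.$$

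Now (8) gives $p_{\bar\tau}>r_{\bar\tau}/14$, a contradiction. ∎

Next we split $P$ by height. Let $\pi_v$ be the probability that the walk visits $v$. Then

$$\pi_{v^j}=\pi_vQ_{v^j},\qquad Q_{v^0}:=(1-\chi_{v^1})(1-\chi_{v^0}),\qquad Q_{v^1}:=(1-\chi_{v^1})\chi_{v^0}.$$

The sum of $3r_w^{3/2}$ over a subtree of height $l$ is

$$S_l=3\sum_{j=0}^l2^{l-j}2^{3j/4}\le19r_l^2.$$

The vertices preceding $\tau$ are its proper descendants and the left subtrees skipped by right moves. Hence $P=\sum_{l=0}^DP_l$, where

$$P_l:=\sum_{l(v)=l}\pi_v\Phi_v,\qquad\Phi_v:=\begin{cases}1+t_v,&l=0,\\ S_{l-1}Q_{v^1}+\chi_{v^1}\big(2S_{l-1}+r_l(1+t_v)\big),&l\ge1.\end{cases}\tag{9}$$

### 4.2 A function with Lipschitz Hessian

Fix a smooth, concave, nondecreasing function $\varsigma$ with $\varsigma(a)=a$ for $a\le3/4$ and $\varsigma(a)=1$ for $a\ge5/4$. For $y\in\mathbb R^m$, put $\sigma(y)=\varsigma(\|y\|)y/\|y\|$, with $\sigma(0)=0$. Then $\|\sigma\|\le1$, and the first three derivatives of $\sigma$ are bounded independently of $m$.

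Give each vertex a variable $s_v\in\mathbb R^m$ and a hidden unit vector $u_v\in\{\pm m^{-1/2}\}^m$, called its *key*. From now on,

$$t_v=\langle u_v,\sigma(s_v/r_v)\rangle .$$

Fix a smooth function $\psi$ with $\psi(a)=a$ for $|a|\le1$ and $\psi(a)=0$ for $|a|\ge2$. With one more scalar variable $s_0$, define the dyadic extension

$$W(s):=\sum_{l=0}^Dr_l\,\psi(s_0/r_l)\,P_l,\qquad s=(s_0,s_1,\dots,s_M)\in\mathbb R^d,\quad d=1+Mm.$$

We write $\partial_0$ for differentiation in the scalar coordinate.

**Lemma 4.** *Uniformly in $D$, $m$ and the keys:*

*(i) $\sum_{l(v)=0}(\pi_v+\|\nabla\pi_v\|+\|\nabla^2\pi_v\|)\le C$;*

*(ii) $\|\nabla^kW\|\le Cr_D^{3-k}$ for $0\le k\le3$;*

*(iii) $W=0$ for $|s_0|\ge2r_D$, $\partial_0W=P$ for $|s_0|\le1$, and $|\partial_0^2W|\le C|s_0|$ everywhere.*

*Proof.* Given numbers $a_0,\dots,a_D\ge0$, put $a_{-1}=0$. For a function $g$ of $(s_1,\dots,s_M)$, define pointwise

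$$[g]_k:=\sup\big\{|\partial_e^kg|:\ \|e_v\|\le a_{l(v)}\text{ for all }v\big\},$$

where $\partial_e$ is the derivative in direction $e$. Leibniz's rule gives $[gg']_k\le\sum_j\binom kj[g]_j[g']_{k-j}$. For two siblings of height $l$,

$$[Q_{v^0}]_k+[Q_{v^1}]_k\le(Ca_l/r_l)^k,\qquad0\le k\le3.$$

For $k=0$ the right side is exactly $1$. Downward induction from the root and the binomial theorem therefore give, with the same $C$,

$$\sum_{l(v)=l}[\pi_v]_k\le\Big(C\sum_{j\ge l}\frac{a_j}{r_j}\Big)^k.\tag{10}$$

Taking all $a_j=1$ proves (i).

By (9), $[\Phi_v]_k\le Cr_l^{2-k}(a_l+a_{l-1})^k$ at height $l$. Together with (10), this yields

$$[P_l]_k\le Cr_l^{2-k}A_l^k,\qquad A_l:=\sum_{j\ge l-1}2^{(l-j)/2}a_j.\tag{11}$$

Let $e\in\mathbb R^d$ be a unit vector, and choose $a_j=\max_{l(v)=j}\|e_v\|$. Then $\sum_ja_j^2\le1$, so Young's convolution inequality gives $\sum_lA_l^2\le C$. By (11),

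$$|\partial_e^kW|\le C\sum_{l=0}^Dr_l^{3-k}\sum_{j=0}^k|\psi^{(j)}(s_0/r_l)|\,A_l^{k-j}.$$

For $k\le2$, this is at most $Cr_D^{3-k}$ by geometric summation. For $k=3$, the terms with $j\le1$ total at most $C\sum_lA_l^2$. The terms with $j\ge2$ vanish unless $r_l\le|s_0|\le2r_l$, which holds for at most three heights. Polarization now gives (ii).

The first two claims of (iii) follow from the definition of $\psi$. For the third, note that $\partial_0^2W=\sum_lr_l^{-1}\psi''(s_0/r_l)P_l$. At most three terms are nonzero, and each has modulus at most $Cr_l\le C|s_0|$. ∎

### 4.3 The two tasks

Let $\Psi(y)=\sqrt{1+\|y\|^2}$ in any dimension. For $\kappa\in(0,1/2]$, the MAML objective of $\kappa\Psi$ is $H_\kappa(y):=\kappa\Psi(y-\lambda\kappa\nabla\Psi(y))$.

The adapted point is a multiple of $y$ with factor in $[1/2,1]$. Also, $y$ is an eigenvector of $\nabla^2\Psi(y)$ with eigenvalue in $(0,1]$. Hence (3) gives

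$$\nabla H_\kappa(y)=\vartheta\,\kappa\,y/\Psi(y)\quad\text{for some }\vartheta\in[1/4,1].\tag{12}$$

Write $H=H_{1/2}$ in dimension one. With $\tilde y=y-\lambda\Psi'(y)/2$,

$$H''(y)=-\tfrac\lambda4\Psi'''(y)\Psi'(\tilde y)+\tfrac12\big(1-\tfrac\lambda2\Psi''(y)\big)^2\Psi''(\tilde y)\ge\tfrac18(1+y^2)^{-3/2}.$$

Here we used that $\Psi'''(y)$ and $\tilde y$ have opposite signs, and that $|\tilde y|\le|y|$.

Put $n_1=\lceil n/2\rceil$, $n_2=\lfloor n/2\rfloor$ and

$$\beta:=-\frac{n_2}{n_1}H'(-1)\in\Big[\frac1{24},\frac12\Big],\qquad\delta:=\frac{\lambda\beta}{8r_D},\qquad W_\delta(x):=\delta^3W(x/\delta).$$

The function $\Gamma(x_0):=\beta+\frac{n_2}{n_1}H'(x_0-1)$ is increasing and vanishes at $0$. For an absolute constant $c_1\in(0,1]$,

$$|\Gamma(x_0)|\ge c_1\min\{|x_0|,1\}.\tag{13}$$

Since $\delta r_D\le1/16$, Lemma 4 shows that $W_\delta$ and its first three derivatives are bounded by $C$.

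Let $x^{[l]}$ collect the blocks $x_v$ of height $l$. We give $n_1$ agents the expected loss $f_{\rm I}$ and $n_2$ agents the expected loss $f_{\rm II}$, where

$$f_{\rm I}(x):=\beta\big(x_0+\eta W_\delta(x)\big),\qquad f_{\rm II}(x):=\frac12\Psi(x_0-1)+\sum_{l=0}^D\frac\omega{r_l}\Psi(x^{[l]}).$$

Here $\eta=c_2\lambda$ for a small absolute constant $c_2\le1$, and

$$\Lambda:=\frac{n_1}n\lambda\beta^2\eta,\qquad\omega:=\min\{\Lambda/14,\,c_1\}\in[c\lambda^2,1/2].$$

The MAML objectives of the two tasks are denoted by $h_{\rm I}$ and $h_{\rm II}$. By separability,

$$h_{\rm II}(x)=H(x_0-1)+\sum_lH_{\omega/r_l}(x^{[l]}).$$

The quantities $t_v$ and $p_v$ are evaluated at $s=x/\delta$. The next lemma shows that a nearly stationary point must be correlated with the key of the root.

**Lemma 5.** *If $c_2$ is small enough, then $\|\nabla h(x)\|<\omega\delta/36$ implies $t_M>1/2$.*

*Proof.* Assume $\|\nabla h(x)\|<\omega\delta/36$.

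*Step 1: the coordinate $x_0$ is small.* Take $c_2$ so small that $\eta|\partial_0W_\delta|\le1/4$. If $|x_0|<\lambda\beta/2$, the scalar coordinate of $x-\lambda\nabla f_{\rm I}(x)$ is below $-\lambda\beta/4=-2\delta r_D$. There $W_\delta$ vanishes, so

$$h_{\rm I}(x)=\beta x_0-\lambda\beta^2\big(1+\eta\,\partial_0W_\delta(x)\big)\qquad(|x_0|<\lambda\beta/2).\tag{14}$$

On this slab, Lemma 4(iii) gives $|\partial_0h_{\rm I}-\beta|\le C\eta|x_0|$. Everywhere, (3) gives $|\partial_0h_{\rm I}-\beta|\le C\eta$. Combining the two bounds,

$$|\partial_0h_{\rm I}-\beta|\le Cc_2\min\{|x_0|,1\}.$$

Now $\partial_0h=\frac{n_1}n[\Gamma(x_0)+\partial_0h_{\rm I}-\beta]$. For small $c_2$, (13) gives $|\partial_0h|\ge\frac{c_1}4\min\{|x_0|,1\}$. Consequently $|x_0|<\delta$.

In this region $\partial_0W_\delta=\delta^2P$. Put $y_v=x_v/(\delta r_v)$ and $J=\nabla\sigma$. By (12) and (14), for $v$ of height $l$,

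$$\frac{\nabla_{x_v}h(x)}\delta=\kappa_ly_v-\Lambda\frac{p_v}{r_v}J(y_v)u_v,\qquad\frac\omega{12\Psi(x^{[l]})}\le\kappa_l\le\frac\omega2.\tag{15}$$

*Step 2: $\|x^{[l]}\|\le1$ for every $l$.* Suppose $\|x^{[l]}\|>1$. The blocks of height $l$ with $\|y_v\|\le5/4$ have total squared norm at most

$$\tfrac{25}{16}\delta^2r_l^2\,2^{D-l}=\tfrac{25}{16}(\delta r_D)^2<\tfrac34.$$

The remaining blocks therefore have norm at least $\|x^{[l]}\|/2$. On them, $J(y_v)u_v$ is orthogonal to $y_v$. Thus (15) gives

$$\|\nabla h(x)\|\ge\frac{\kappa_l\|x^{[l]}\|}{2r_l}\ge\frac\omega{24\sqrt2\,r_D}>\frac{\omega\delta}{36},$$

a contradiction. In particular, $\kappa_l\ge\omega/18$ for every $l$.

*Step 3: the slopes $p_v$ are small.* Let $t_v\le1/2$. Suppose $\|y_v\|>3/4$, and put $\hat y=y_v/\|y_v\|$. Then $\langle u_v,\hat y\rangle\le2/3$.

The matrix $J(y_v)$ has eigenvalue $\varsigma'(\|y_v\|)\ge0$ along $\hat y$. On $\hat y^\perp$ it has eigenvalue $\varsigma(\|y_v\|)/\|y_v\|$, which is no smaller, by concavity. Therefore

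$$\langle J(y_v)u_v,\hat y\rangle\le\tfrac23\|J(y_v)u_v\|.$$

Since $p_v\ge0$, the vector in (15) has norm at least $\frac{\sqrt5}3\kappa_l\|y_v\|\ge\omega/36$. This is again a contradiction.

Hence $\|y_v\|\le3/4$ and $J(y_v)=\mathbf I$. Now (15) gives $\Lambda p_v/r_v\le\frac38\omega+\frac1{36}\omega<\Lambda/14$. This holds for every $v$ with $t_v\le1/2$, so Lemma 3(ii) forces $t_M>1/2$. ∎

### 4.4 The samples

The second task has no noise: $F_{\rm II}=f_{\rm II}$. For the first task, put

$$q:=\delta^{\min\{\nu,1\}},\qquad\theta:=(\delta^{4-\nu}/q)^{1/2}\le\delta^{1/2}.$$

Given the keys, a sample $\zeta$ consists of independent variables $Z_v,\xi_v$ for all leaves $v$. Here $Z_v$ is Bernoulli with mean $q$. The vector $\xi_v$ is obtained from $u_v$ by flipping each sign independently with probability $(1-\theta)/2$. Thus $\mathbb E[Z_v\xi_v]=q\theta u_v$.

Define $F_{\rm I}(x;\zeta)$ exactly as $f_{\rm I}(x)$, except that for each leaf $v$ the factor $\Phi_v$ in (9) is replaced by

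$$1+\frac{Z_v}{q\theta}\langle\xi_v,\sigma(s_v)\rangle.$$

The probabilities $\pi_v$ are unchanged.

**Lemma 6.** *These losses satisfy Assumption 1 on $\mathcal U=\mathbb R^d$ with absolute constants. For $\nu=1$, they also satisfy both inequalities (4).*

*Proof.* The first three derivatives of $f_{\rm I}$ are bounded by Lemma 4. Those of $f_{\rm II}$ are bounded because it is separable and $\sum_lr_l^{-2}\le2$. This proves (a).

For (d), note that $h_{\rm I}(x)-\beta x_0$ is bounded. Moreover, $n_1\beta x_0+n_2h_{\rm II}(x)$ is minimized at $0$, by (12) and the properties of $\Gamma$.

For (b) and (c), define

$$\Xi(s):=\psi(s_0)\sum_{l(v)=0}Z_v\pi_v\langle\xi_v,\sigma(s_v)\rangle.$$

Then

$$\nabla F_{\rm I}(x;\zeta)-\nabla f_{\rm I}(x)=\beta\eta\,(\delta^\nu/q)^{1/2}\,(\nabla\Xi-\mathbb E\nabla\Xi)(x/\delta).$$

By Lemma 4(i), both $\|\nabla\Xi(s)\|$ and $\|\nabla^2\Xi(s)\|$ are at most $\sum_vZ_v\gamma_v(s)$, for nonrandom $\gamma_v\ge0$ with $\sum_v\gamma_v\le C$. So these norms are bounded by $C$, and their first two moments are at most $Cq$. Since $\delta^\nu\le q$, condition (b) follows.

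With $r=\|x-x'\|$, integration along the segment gives

$$\mathbb E\|\nabla F_{\rm I}(x;\zeta)-\nabla F_{\rm I}(x';\zeta)\|^2\le C\min\{1,r^2\}+C\delta^\nu\min\{1,r^2/\delta^2\}\le Cr^\nu .$$

For $\nu=1$ we have $q=\delta$, and the first moment of the increment is at most $Cr+Cqr/\delta\le Cr$. The bounds for $F_{\rm II}$ hold because its gradient is bounded and Lipschitz. ∎

It remains to show that the keys must be learned one leaf at a time.

**Lemma 7.** *Let the keys be independent and uniform. Put $m=\lceil1024\log(1/\delta)\rceil$ and $N_0=\lfloor\delta^{\nu-4}/128\rfloor$. If $\delta$ is below an absolute constant, then any algorithm making fewer than $2^DN_0$ calls outputs a point with $t_M<1/4$ with probability at least $1/2$.*

*Proof.* Count the output as a final query. Divide the queries into at most $2^D$ phases of $N_0$ queries each, and associate the $j$-th phase with the $j$-th leaf $v_j$ in post-order.

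Consider a modified oracle that, in phase $j$, replaces $\chi_v$ by $0$ for all $v\ge v_j$. Call a query in phase $j$ *bad* if $t_v\ge1/4$ for some $v\ge v_j$. Near a query that is not bad, the modified and true losses coincide. So if the modified run has no bad query, it equals the true run, and its output has $t_M<1/4$. We bound the probability of a bad query in the modified run.

By Lemma 3(i), the modified walk in phase $j$ stops at a vertex $\tau\le v_j$. An answer therefore depends only on the query, the keys and noise of vertices $v<v_j$, and the vector $Z_{v_j}\xi_{v_j}$ of the sample used. Earlier phases involve no data of vertices $v\ge v_j$.

Phase $j$ inspects at most $N_0$ copies of $Z_{v_j}\xi_{v_j}$. Given $u_{v_j}$, these are independent and identically distributed in order of first use, however the samples are selected. We may thus generate $N_0$ copies in advance. Every query of the phase is a function of these copies and of side information. The side information is jointly independent of the copies and of $(u_v)_{v\ge v_j}$.

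For small $\delta$ we have $qN_0\ge1/(256\theta^2)\ge1/(256\delta)$. By Chernoff's bound, more than $2qN_0$ copies have $Z_{v_j}=1$ with probability at most $e^{-1/(768\delta)}$. Condition on values of these indicators with at most $2qN_0$ ones.

Let $\mathbb P_0$ be the law under which the observed vectors $\xi_{v_j}$ are instead uniform and independent of the keys. The likelihood ratio with respect to $\mathbb P_0$ has second moment at most

$$(1+\theta^2)^{2qN_0m}\le e^{m/64}.$$

Under $\mathbb P_0$, each query of the phase is independent of $u_v$ for $v\ge v_j$. Since $\|\sigma\|\le1$, Hoeffding's inequality gives $\mathbb P_0(t_v\ge1/4)\le e^{-m/32}$. By the Cauchy–Schwarz inequality, the true conditional probability is at most $e^{-m/128}\le\delta^8$.

A union bound over phases, queries and vertices bounds the probability of a bad query by

$$2^D\big(e^{-1/(768\delta)}+2^{D+1}N_0\delta^8\big).$$

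Since $2^D\le\delta^{-2}/256$ and $N_0\le\delta^{-4}$, this is at most $1/2$ for small $\delta$. ∎

Lemmas 5–7 combine to give the main result.

**Theorem 2.** *Fix $\nu\in[0,2]$ and any positive $\lambda,C_f,L_f,\rho,V,\Delta$. There are $c,\epsilon_0>0$, depending only on these numbers, with the following property. For every $n\ge2$ and $\epsilon\le\epsilon_0$, there is a dimension $d=\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ in which every randomized algorithm making at most*

$$c\,\epsilon^{-(6-\nu)}$$

*local oracle calls in total returns a point $\hat x$ with $\mathbb E\|\nabla h(\hat x)\|^2>\epsilon^2$ on some instance of (1) that satisfies Assumption 1 with $X=\mathcal U=\mathbb R^d$.*

*Proof.* First let $\lambda\le1$, and let the other constants be those of Lemma 6. Choose the largest $D$ for which $\omega\delta/36\ge2\epsilon$. Then $\delta$ is of order $\epsilon$, with constants depending only on $\lambda$. Moreover,

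$$2^DN_0=\Big(\frac{\lambda\beta}{8\delta}\Big)^2\Big\lfloor\frac{\delta^{\nu-4}}{128}\Big\rfloor=\Omega(\epsilon^{\nu-6}),\qquad d=1+Mm=\mathcal O(\epsilon^{-2}\log(1/\epsilon)).$$

By Lemmas 5 and 7, an algorithm with fewer than $2^DN_0$ calls has $\|\nabla h(\hat x)\|\ge2\epsilon$ with probability at least $1/2$. By averaging, some fixed choice of keys gives $\mathbb E\|\nabla h(\hat x)\|^2\ge2\epsilon^2$.

For general constants, take the instance built for adaptation stepsize $\gamma\lambda\le1$ and multiply all losses by a small constant $\gamma$. With adaptation stepsize $\lambda$, the new objective is $\gamma$ times the old one. The constants $C_f,L_f,\rho,\Delta$ are multiplied by $\gamma$, and $V$ by $\gamma^2$. Choose $\gamma$ so that they meet the prescribed bounds, and apply the first case with accuracy $\epsilon/\gamma$. ∎

Theorems 1 and 2 show that the total complexity is $\Theta(\epsilon^{\nu-6})$ whenever $2\le n=\mathcal O(\epsilon^{\nu-2})$, on every network satisfying Assumption 2.

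| Bounded sample gradients | $\nu$ | Total calls | Rate of $\mathbb E\Vert\nabla h\Vert^2$ for fixed $n$ |
|---|---|---|---|
| Mean square Lipschitz | $2$ | $\Theta(\epsilon^{-4})$ | $K^{-1/2}$ |
| Increments as in Lemma 1 | $1$ | $\Theta(\epsilon^{-5})$ | $K^{-2/5}$ |
| No continuity | $0$ | $\Theta(\epsilon^{-6})$ | $K^{-1/3}$ |

For $\nu<2$, the restriction $n\ge2$ is necessary. Indeed, for $n=1$, (3) gives $\|\nabla h\|\le(1+\lambda L_f)^2\|\nabla f_1\|$, so stochastic gradient descent on $f_1$ succeeds with $\mathcal O(\epsilon^{-4})$ calls.

## 5 Application to ReLU regression

The instance of Theorem 2 is high-dimensional, is accessed through an oracle, and is not a neural network. We now show that the strongly convex rate of Theorem 1 for $\nu=1$ is optimal for an actual ReLU model with fully observed data.

Let $d=1$, $X=[-1/4,1/4]$ and

$$F_i(x;a,Y)=\tfrac12\big(\max\{x+a,0\}-Y\big)^2 .$$

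The input $a$ is uniform on $[-1,1]$. The response $Y\in\{-3,3\}$ of task $i$ has conditional mean $m_i(a)$, where $|m_i|\le2$ and $|m_i'|\le1$. On $\mathcal U=[-1/2,1/2]$,

$$f_i'(x)=\frac{(1+x)^2}4-\frac12\int_{-x}^1m_i(a)\,da,\qquad f_i''(x)=\frac{1+x}2-\frac{m_i(-x)}2.\tag{16}$$

By (16) and Lemma 1, Assumption 1 holds for $\lambda\le1/20$ with $\nu=1$, $C_f=5$ and absolute values of the other constants.

The pointwise second derivative of $F_i$ is $1_{\{x+a>0\}}$. Its mean is only the first term of $f_i''$. With exact inner values and independent samples, the average of the directions (2) therefore has mean

$$\mathcal D(x):=\frac1n\sum_{i=1}^n\Big(1-\lambda\frac{1+x}2\Big)f_i'(g_i(x)).$$

For an integer $s\ge1$, let $\mathcal M_s$ be the set of these instances for which $|m_i^{(j)}|\le1$ for $1\le j\le s$, and $h$ is $\frac1{32}$-strongly convex on $X$.

**Theorem 3.** *There is an absolute constant $\lambda_0>0$ such that the following hold for all $n\ge2$ and $0<\lambda\le\lambda_0$.*

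*(i) Some instance with constant $m_i$, belonging to every $\mathcal M_s$, has an interior minimizer $x^*$ with $\mathcal D(x^*)\ge\lambda/8$.*

*(ii) For each $s$, there is $c_s>0$ such that, once $nK$ exceeds a threshold depending on $\lambda$ and $s$, every estimator $\hat x$ based on $K$ observations per agent satisfies*

$$\sup_{\mathcal M_s}\mathbb E|\hat x-x^*|^2\ge c_s\lambda^2(nK)^{-2s/(2s+1)}.$$

*Proof.* Put $\bar f=\frac1n\sum_if_i$. We have

$$h_i'(x)-f_i'(x)=-\lambda\Big[f_i''(x)f_i'(g_i(x))+f_i'(x)\int_0^1f_i''\big(x-t\lambda f_i'(x)\big)\,dt\Big].$$

Hence $h'-\bar f'$ has supremum and Lipschitz constant $\mathcal O(\lambda)$ on $X$.

Choose $c_i\in\{-1,0,1\}$ with sum zero and at most one zero, so that $\frac1n\sum_ic_i^2\ge2/3$. The base instance has $m_i\equiv\frac12+c_i$. For it, $\bar f'(x)=x(1+x)/4$ and $\bar f''\ge1/8$ on $X$.

Any admissible instance within $1/8$ of the base instance in the uniform norm has $\bar f''\ge1/16$. For small $\lambda_0$, its objective is therefore $\frac1{32}$-strongly convex. For the base instance, $h'(0)=\mathcal O(\lambda)$, so the minimizer $x^*=\mathcal O(\lambda)$ is interior. Furthermore,

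$$f_i'(x^*)=-c_i/2+\mathcal O(\lambda),\qquad w_i:=f_i'(g_i(x^*))=-c_i/2+\mathcal O(\lambda).$$

(i) Since $h'(x^*)=0$, (16) gives

$$\mathcal D(x^*)=-\frac\lambda{2n}\sum_im_iw_i=\frac\lambda{4n}\sum_ic_i^2+\mathcal O(\lambda^2)\ge\frac\lambda8 .$$

(ii) Fix a smooth even function $\varphi$ supported in $[-1,1]$, with $\int\varphi=0$, $\varphi(0)>0$ and $|\varphi^{(j)}|\le1/8$ for $0\le j\le s$. Let $\delta=(nK)^{-1/(2s+1)}$, and assume $\delta\le\lambda/4$. Define a second instance in $\mathcal M_s$ by

$$\tilde m_i(a)=m_i+c_i\delta^s\varphi\big((a+x^*)/\delta\big).$$

By (16),

$$\tilde f_i'(x)-f_i'(x)=-\frac{c_i\delta^{s+1}}2\int_{(x^*-x)/\delta}^\infty\varphi .$$

This difference vanishes at $x=x^*$ and for $|x-x^*|\ge\delta$. When $c_i\ne0$, we have $|g_i(x^*)-x^*|\ge\lambda/4\ge\delta$. So neither $g_i(x^*)$ nor $w_i$ changes, while $f_i''(x^*)$ changes by $-c_i\delta^s\varphi(0)/2$. It follows that

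$$|\tilde h'(x^*)|=\frac{\lambda\delta^s\varphi(0)}{2n}\Big|\sum_ic_iw_i\Big|\ge\frac{\lambda\delta^s\varphi(0)}8 .$$

This derivative is also $\mathcal O(\lambda)$, so the new minimizer $\tilde x^*$ is interior. Therefore

$$|\tilde x^*-x^*|\ge\frac{\lambda\delta^s\varphi(0)}{8L_h}.$$

In the base instance, $\mathbb P(Y=3\mid a)\in[1/4,3/4]$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, one observation contributes at most $\mathbb E(\tilde m_i(a)-m_i)^2\le\delta^{2s+1}/64$. The total divergence is thus at most $1/64$. By Pinsker's inequality, the total variation distance is below $1/2$.

Le Cam's two-point argument [17, Chapter 2] now shows that, on one of the two instances, $\hat x$ misses the minimizer by at least $|\tilde x^*-x^*|/2$ with probability at least $1/4$. This gives the stated bound. ∎

By Theorems 1(ii) and 3(ii), for fixed $\lambda\le\lambda_0$ the minimax mean square error on $\mathcal M_1$ is $\Theta((nK)^{-2/3})$ when $2\le n\le\sqrt K$. This is the cube root rate familiar from estimators with discontinuous criteria [11]. Part (ii) also shows that no finite order of smoothness of the regression functions restores the worst-case rate $\mathcal O(K^{-1})$ for fixed $n$. Since it covers all estimators, this limit applies to sample average approximation as well as to stochastic approximation.
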